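\documentclass{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\bmu}{\pmb\mu}
\newcommand{\bH}{\pmb H}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1: #2.}\ }

\title{Limit Sets of Finite-Horizon Mean-Field Equilibria\\ with Terminal Costs and the Fixed-Point Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which mean-field equilibria (MFE) of a discounted infinite-horizon mean-field game (MFG) can be obtained from finite-horizon MFGs. Ayd{\i}n, Ba\c{s}ar and Saldi proved that accumulation points of finite-horizon MFE are infinite-horizon MFE. We prove a converse that needs no contraction, monotonicity or uniqueness. It holds for entropy-regularized finite MFGs with at least four states, a fully supported initial measure, a smooth transition kernel satisfying a spanning condition, and a generic smooth cost. The finite-horizon games keep the same cost and kernel. They end with continuous terminal costs that are uniformly bounded but may depend on the horizon. In this setting, a closed set of infinite-horizon MFE is a limit of finite-horizon equilibrium sets if, and only if, it meets every relatively open and closed set of MFE whose fixed-point index is nonzero. Such a set can be matched at every horizon, to any accuracy, uniformly in time. It follows, in the same setting, that an MFE is approximated under all terminal costs exactly when it survives all small perturbations of the equilibrium operator. We also determine when terminal costs can make the finite-horizon MFE unique at every horizon, and when they can make all finite-horizon MFE approach stationary ones.
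\end{abstract}

\section{Introduction}

This work concerns the approximation of infinite-horizon mean-field equilibria (MFE) in discrete-time discounted mean-field games (MFGs) \cite{SBR}. A non-stationary MFE solves infinitely many coupled forward and backward equations, so in practice one stops the game at a time $T$. Ayd{\i}n, Ba\c{s}ar and Saldi \cite{ABS} showed that this creates no spurious limits: every accumulation point of finite-horizon MFE is an infinite-horizon MFE. Under small Lipschitz coefficients, they also proved uniqueness and exponential convergence.

When there are several infinite-horizon MFE, these results do not say which of them the finite-horizon games find. The answer can depend on the value assigned to the discarded future. That value may be zero, a stationary value function, or the output of a learned model, and the infinite-horizon game gives none of these a special status. Indeed, the accumulation theorem holds for every uniformly bounded sequence of terminal costs. This leads to the following question:
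\begin{itemize}
\item[Q)] Which sets of infinite-horizon MFE are limits of finite-horizon equilibrium sets, and which MFE are approximated whatever the terminal costs?
\end{itemize}

Any single infinite-horizon MFE becomes a finite-horizon MFE if its own continuation value is used as the terminal cost. The difficulty is to control all the other equilibria. A terminal cost is a function of the last state and the last state-measure only, and many equilibrium flows can end at the same measure. The infinite-horizon equilibrium set may also contain continua, even for an open set of costs.

We answer Q) for generic entropy-regularized games with at least four states, under a spanning condition on the kernel. In this class, the fixed-point index of the infinite-horizon equilibrium operator is the only constraint on the limit. Thus a bounded payment at time $T$, whose present value is $O(\beta^T)$, can remove any equilibrium that arbitrarily small perturbations of the whole game can remove.

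\subsection{Literature Review}

\subsubsection{Finite-Horizon Approximation of MFGs}
Contraction methods for regularized MFGs were developed in \cite{AKS,CK}. The finite-to-infinite horizon estimates of \cite{ABS} have been extended to several populations \cite{AB} and to continuous time \cite{YAB}. The work \cite{ABS2} approximates stationary MFE by adjusting a terminal $Q$-function. These quantitative results rest on contraction conditions. Long-horizon limits are also known under monotonicity or mild violations of it \cite{GMS,CP}. For potential MFGs on the torus, \cite{Hofer} describes the large-time behavior of infinite-horizon equilibria without monotonicity. For discounted dynamic games, Fudenberg and Levine \cite{FL} showed that every subgame-perfect equilibrium is a limit of \emph{approximate} equilibria of truncated games. We know of no earlier description of the possible limit sets of \emph{exact} finite-horizon MFE when the limit game has several equilibria.

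\subsubsection{Robustness and the Fixed-Point Index}
Robustness of discounted MFGs to model errors was studied in \cite{AS}, and \cite{ABS} proposed viewing truncation as another form of robustness. The link between robust fixed points and the index goes back to O'Neill \cite{ON}, and the existence of robust components to Kinoshita \cite{Kin}. A restricted class of perturbations need not detect the index: in finite games, a component of index zero can survive all payoff perturbations \cite{HH}. Govindan and Wilson \cite{GW} recovered the equivalence by also adding duplicate strategies. Govindan, Laraki and Pahl \cite{GLP} showed that the perturbed equilibria can then be prescribed. From these works we take the idea of removing fixed points with Hopf's theorem. Here no states or actions are added, and nothing is changed before the terminal time.

\subsection{Contributions}
\begin{enumerate}
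\item In Section \ref{sect:2}, we describe the games and define the index of a set of infinite-horizon MFE.
\item In Section \ref{sect:3}, we characterize the limit sets of finite-horizon MFE under bounded, horizon-dependent terminal costs (Theorem \ref{thrm:main}). We assume at least four states, Assumption \ref{assump:1}, and a generic smooth cost. The discount factor, the positive regularization parameter and the Lipschitz coefficients are arbitrary.
\item In Section \ref{sect:4}, under the same hypotheses, we characterize the MFE that every truncation approximates (Corollary \ref{cor:1}). We also give necessary and sufficient conditions for convergence to the full equilibrium set, for attainable finite-horizon uniqueness, and for attainable approximation of stationary MFE (Corollaries \ref{cor:2}--\ref{cor:4}).
\end{enumerate}

\section{Preliminaries}\label{sect:2}

Let $X=\{0,\dots,n\}$ be the state space and $A$ a finite action space. We identify $\Delta=\mathcal P(X)$ with a simplex in $\R^n$ through $(\mu(1),\dots,\mu(n))$, and write $\Delta^\circ$ for its interior. The symbol $|\cdot|$ denotes the maximum norm. We fix a cost $c(x,a,\mu)$ and a kernel $p(y|x,a,\mu)$, both continuous in $\mu$. We also fix a discount factor $\beta\in(0,1)$, a regularization parameter $\rho>0$, and an initial measure $\mu_0$.

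For $V\in\R^X$ and $\mu\in\Delta$, put
\[
Q(x,a)=c(x,a,\mu)+\beta\sum_yV(y)p(y|x,a,\mu),\qquad
\pi_{V,\mu}(a|x)=\frac{e^{-Q(x,a)/\rho}}{\sum_{a'}e^{-Q(x,a')/\rho}}.
\]
The updates of the value function and of the state-measure are
\[
H_1(V,\mu)(x)=-\rho\log\sum_ae^{-Q(x,a)/\rho},\qquad
H_2(V,\mu)=\sum_{x,a}\mu(x)\pi_{V,\mu}(a|x)p(\cdot|x,a,\mu).
\]
With $\spn V=\max V-\min V$ and $M=(\max c-\min c)/(1-\beta)$, we have
\begin{equation}\label{eq:span}
\begin{aligned}
\spn\bigl(H_1(V,\mu)-H_1(V',\mu)\bigr)&\le\beta\spn(V-V'),\\
\spn H_1(V,\mu)&\le(1-\beta)M+\beta\spn V.
\end{aligned}
\end{equation}
Adding a constant to $V$ leaves the policy unchanged and adds a constant to $H_1$. We therefore subtract the value at state $0$ from every value function, including the output of $H_1$, and regard value functions as vectors in $\R^n$.

\subsection{Finite-Horizon MFGs with Terminal Costs}
A \emph{terminal cost} is a continuous map $g:\Delta\to\R^n$. A sequence of terminal costs is \emph{bounded} if it is bounded in the uniform norm. Given a flow $\bmu=(\mu_1,\dots,\mu_T)$, the representative player minimizes
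\[
\mathbb E\left[\sum_{t=0}^{T-1}\beta^t\bigl(c(x_t,a_t,\mu_t)+\rho\log\pi_t(a_t|x_t)\bigr)+\beta^Tg(\mu_T)(x_T)\right].
\]
For $v\in\R^n$, define $\bH_T(\bmu,v)\in\Delta^T$ by
\begin{equation}\label{eq:HT}
V_T=v,\qquad V_t=H_1(V_{t+1},\mu_t)\quad(1\le t<T),\qquad \bH_T(\bmu,v)_t=H_2(V_t,\mu_{t-1}).
\end{equation}
By dynamic programming, the optimal policy is $\pi_t=\pi_{V_{t+1},\mu_t}$ with $v=g(\mu_T)$. We thus identify an MFE with its flow, and the equilibrium set is
\[
E_T(g)=\{\bmu\in\Delta^T:\ \bmu=\bH_T(\bmu,g(\mu_T))\}.
\]
It is compact, and it is nonempty by Brouwer's theorem. The truncation used in \cite{ABS} corresponds to $g=0$.

\subsection{Infinite-Horizon Non-stationary and Stationary MFGs}
Let $\M$ be the set of flows $(\mu_t)_{t\ge1}$ in $\Delta$. It is compact and convex for the norm $\sup_t2^{-t}|\mu_t|$. We write $\bmu|_T$ for the first $T$ entries of $\bmu$. We view $\Delta^T$ as a subset of $\M$ by setting all later entries equal to $\mu_0$.

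By \eqref{eq:span}, for each $\bmu\in\M$ the recursion $V_t=H_1(V_{t+1},\mu_t)$ has a unique bounded solution $(V_t^{\bmu})_t$. Each $V_t^{\bmu}$ is continuous in $\bmu$, and $|V_t^{\bmu}|\le\spn V_t^{\bmu}\le M$. Define
\[
\bH(\bmu)_t=H_2(V_t^{\bmu},\mu_{t-1}),\qquad E=\{\bmu\in\M:\ \bH(\bmu)=\bmu\}.
\]
The compact set $E$ is the set of infinite-horizon MFE. Note that
\begin{equation}\label{eq:dp}
\bH(\bmu)|_T=\bH_T(\bmu|_T,V_T^{\bmu}).
\end{equation}
A measure $\mu$ is a \emph{stationary MFE} if $V=H_1(V,\mu)$ and $\mu=H_2(V,\mu)$ for some $V$.

\subsection{The Index of a Set of MFE}
We use the fixed-point index on convex sets \cite[Theorem 11.1]{Amann}. It assigns an integer $i(F,U)$ to a continuous map $F:\M\to\M$ and a relatively open set $U$ with no fixed point on $\partial U$. It has the following properties.
\begin{itemize}
\item It is additive over disjoint open sets containing the fixed points, and $i(F,\M)=1$. If $i(F,U)\ne0$, then $U$ contains a fixed point.
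\item It is invariant under homotopies with no fixed point on $\partial U$.
\item If $F$ takes values in a closed convex set $\M_1\subset\M$, it equals the index of $F|_{\M_1}$ on $U\cap\M_1$. In the interior of a finite-dimensional convex set, the index is the Brouwer degree of $I-F$.
\end{itemize}

\begin{definition}
A \emph{piece} is a subset $C$ of $E$ that is both open and closed in $E$. Its index is $\ind C=i(\bH,U)$, where $U$ is any open set with $U\cap E=\overline U\cap E=C$. A closed set $S\subset E$ \emph{carries the index} if it meets every piece of nonzero index.
\end{definition}

Since $\ind E=1$, a set that carries the index is nonempty. The set $E$ itself always carries the index.

\section{Limit Sets of Finite-Horizon Equilibria}\label{sect:3}

Let $\mathcal C$ be the Fr\'echet space of costs that are $C^\infty$ in $\mu\in\Delta$. We impose the following condition on the other components of the game.

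\begin{assumption}\label{assump:1}
\begin{enumerate}[(a)]
\item The kernel $p$ is $C^\infty$ in $\mu$, and $\mu_0\in\Delta^\circ$.
\item For every $\mu\in\Delta^\circ$, the vectors $p(\cdot|x,a,\mu)-p(\cdot|x,a',\mu)$, with $x\in X$ and $a,a'\in A$, span $\{m\in\R^X:\sum_ym(y)=0\}$.
\end{enumerate}
\end{assumption}

Part (b) says that the population as a whole can move its next distribution in every direction. If there are at least two actions, it holds for an open dense set of kernels among those that do not depend on $\mu$.

The main result of this work is the following:

\begin{theorem}\label{thrm:main}
Suppose that Assumption \ref{assump:1} holds and that $X$ has at least four elements. There is a dense $G_\delta$ set $\mathcal C_{\rm reg}\subset\mathcal C$, depending on $(p,\beta,\rho,\mu_0)$, with the following property. For $c\in\mathcal C_{\rm reg}$, $R>M$, and a nonempty closed set $S\subset E$, these statements are equivalent:
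\begin{enumerate}[(a)]
\item $S$ carries the index.
\item For every $T\ge1$ and $\varepsilon>0$, there is a terminal cost $g$ with $\|g\|_\infty<R$ such that $E_T(g)$ is finite, has no more elements than $S$, and is within Hausdorff distance $\varepsilon$ of $S|_T$ for the norm $\max_{t\le T}|\mu_t|$.
\item There is a bounded sequence $(g_T)_T$ such that $E_T(g_T)\to S$ in the Hausdorff metric of $\M$.
\item There are horizons $T_k\to\infty$ and a bounded sequence $(g_k)_k$ such that all accumulation points of all sequences $\bmu^k\in E_{T_k}(g_k)$ lie in $S$.
\end{enumerate}
\end{theorem}

\begin{remark}
The terminal costs in (b) depend on $T$ and on the game, and we do not bound their modulus of continuity. For one prescribed sequence, such as $g_T=0$, the theorem constrains the limit but need not identify it.
\end{remark}

The proof is organized as follows.
\begin{enumerate}
\item In Subsection \ref{sect:3.1}, we show that every limit carries the index.
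\item In Subsection \ref{sect:3.2}, we leave the terminal value free. For generic costs the solutions form a manifold, and each of its components has the same index as a piece of $E$.
\item In Subsection \ref{sect:3.3}, we construct a terminal cost that selects a prescribed finite subset of this manifold.
\end{enumerate}

\subsection{Every Limit Carries the Index}\label{sect:3.1}

This subsection uses only the continuity of $c$ and $p$. For $g_k=0$, the statement below about accumulation points is the regularized finite case of the result in \cite[Section 4.1]{ABS}.

\begin{lemma}\label{lem:pert}
Let $F_k:\M\to\M$ be continuous maps that converge uniformly to $\bH$. Then accumulation points of their fixed points lie in $E$. Moreover, every neighborhood of a piece of nonzero index contains a fixed point of $F_k$ for all large $k$. If $T_k\to\infty$ and $(g_k)_k$ is bounded, then the sets $E_{T_k}(g_k)$ are the fixed-point sets of such a sequence.
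\end{lemma}

\begin{proof}
The first claim follows by passing to the limit. For the second, let $C$ be the piece. Choose an open $U$ inside the given neighborhood with $U\cap E=\overline U\cap E=C$. The displacement $\bmu-\bH(\bmu)$ is bounded away from zero on $\partial U$. For large $k$, the linear homotopy therefore gives $i(F_k,U)=\ind C\ne0$.

For the last claim, put $F_k(\bmu)=\bH_{T_k}(\bmu|_{T_k},g_k(\mu_{T_k}))$. By \eqref{eq:span}, its value function at time $t$ differs from $V_t^{\bmu}$ by $O(\beta^{T_k-t})$, uniformly in $\bmu$. Since $H_2$ is uniformly continuous on compact sets, $F_k\to\bH$ uniformly.
\end{proof}

\subsection{Solutions with a Free Terminal Value}\label{sect:3.2}

For the rest of this section, Assumption \ref{assump:1} holds and $c\in\mathcal C$. We first recover the value function from two consecutive state-measures.

\begin{lemma}\label{lem:twist}
The map $(V,\mu)\mapsto(\mu,H_2(V,\mu))$ is a diffeomorphism from $\R^n\times\Delta^\circ$ onto an open set $\mathcal D\subset\Delta^\circ\times\Delta^\circ$.
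\end{lemma}

\begin{proof}
For $w\in\R^n\setminus\{0\}$, differentiation gives
\[
\langle\partial_VH_2(V,\mu)w,w\rangle=-\frac\beta\rho\sum_x\mu(x)\operatorname{Var}_{a\sim\pi_{V,\mu}(\cdot|x)}\Bigl(\sum_yw(y)p(y|x,a,\mu)\Bigr).
\]
This is negative by Assumption \ref{assump:1}(b). Hence $H_2(\cdot,\mu)$ is injective and has an invertible derivative. The map in the statement is thus an injective local diffeomorphism. Its image is open, so it lies in $\Delta^\circ\times\Delta^\circ$.
\end{proof}

We write $V=W(\mu,\nu)$ for the solution of $H_2(V,\mu)=\nu$. Define
\[
G_T(\bmu,v)=\bmu-\bH_T(\bmu,v),\qquad Z_T=G_T^{-1}(0)\subset\Delta^T\times\R^n,\qquad q(\bmu,v)=(\mu_T,v).
\]
We also write $v$ and $\mu_T$ for the coordinate maps on $Z_T$. The map $v$ is proper. By Lemma \ref{lem:twist} and induction on $t$, every point of $Z_T$ has all $\mu_t\in\Delta^\circ$, and
\begin{equation}\label{eq:vflow}
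v=W(\mu_{T-1},\mu_T).
\end{equation}
The MFE in $E_T(g)$ correspond to the points $z\in Z_T$ for which $q(z)$ lies on the graph of $g$.

\begin{definition}\label{def:reg}
A cost $c\in\mathcal C$ is \emph{regular}, written $c\in\mathcal C_{\rm reg}$, if the following hold for every $T\ge1$.
\begin{itemize}
\item[(R1)] Zero is a regular value of $G_T$. In particular, $Z_T$ is a smooth $n$-manifold.
\item[(R2)] For each $b\in\Delta$, at most $n$ vectors $v$ with $(b,v)\in q(Z_T)$ have a rational coordinate.
\item[(R3)] Each point of $q(Z_T)$ has at most $2^{T-1}$ preimages in $Z_T$. It has only one if any of its $2n$ coordinates is rational.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:gen}
Under Assumption \ref{assump:1}, for every $n\ge1$, the set $\mathcal C_{\rm reg}$ is a dense $G_\delta$ in $\mathcal C$. It is also prevalent in the sense of \cite{HSY}.
\end{proposition}

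\begin{proof}
See Appendix \ref{app:a}.
\end{proof}

Fix a regular cost, a horizon $T$, and $R>M$. Put
\[
Z=\{z\in Z_T:|v|<R\},\qquad \hat Z=\{z\in Z_T:|v|\le R\}.
\]
Call a basis $\xi_1,\dots,\xi_n$ of a tangent space of $Z$ positive if the square matrix with rows $DG_T,\xi_1^\top,\dots,\xi_n^\top$ has positive determinant. With this orientation, the Jacobian of $v:Z\to\R^n$ has the sign of $\det\partial_{\bmu}G_T$. Fix a regular value $v^*\in(-R,R)^n$ of $v$. For a connected component $D$ of $Z$, define
\begin{equation}\label{eq:deg}
\deg D=\sum_{z\in D:\ v(z)=v^*}\operatorname{sign}\det\partial_{\bmu}G_T(z).
\end{equation}
The set $v^{-1}(v^*)$ is finite, so only finitely many components have nonzero degree.

By \eqref{eq:dp}, the continuous map $\iota(\bmu)=(\bmu|_T,V_T^{\bmu})$ sends $E$ into $Z$. The next lemma links the two horizons. It is an exact identity for each $T$.

\begin{lemma}\label{lem:index}
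For every component $D$ of $Z$, the set $\iota^{-1}(D)$ is a piece, and its index is $\deg D$.
\end{lemma}

\begin{proof}
Let $K=\{z\in Z:|v|\le\max(M,|v^*|)\}$. The sets $K\cap D$ and $K\setminus D$ are compact. By \eqref{eq:vflow}, their projections to $\Delta^T$ are disjoint. Choose an open set $O$ that contains the first projection and whose closure lies in $(\Delta^\circ)^T$ and misses the second. Put $U=\{\bmu\in\M:\bmu|_T\in O\}$. Since $\iota(E)\subset K$, we have $U\cap E=\overline U\cap E=\iota^{-1}(D)$.

For $\lambda\in[0,1]$, define $F_\lambda:\M\to\M$ by
\[
F_\lambda(\bmu)|_T=\bH_T\bigl(\bmu|_T,\lambda V_T^{\bmu}+(1-\lambda)v^*\bigr),\qquad
F_\lambda(\bmu)_t=\lambda\bH(\bmu)_t+(1-\lambda)\mu_0\quad(t>T).
\]
If $F_\lambda(\bmu)=\bmu$, then $\bmu|_T$ lies in the projection of $K$, so $\bmu\notin\partial U$. We have $F_1=\bH$, while $F_0$ takes values in $\Delta^T$. Hence $i(\bH,U)$ is the Brouwer degree of $G_T(\cdot,v^*)$ on $O$, which is \eqref{eq:deg}.
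\end{proof}

\subsection{Prescribing the Finite-Horizon Equilibria}\label{sect:3.3}

Call $z\in Z$ \emph{simple} if $\mu_T:Z\to\Delta$ is a local diffeomorphism at $z$, and $z$ is the only preimage of $q(z)$ in $Z_T$.

\begin{lemma}\label{lem:simple}
Every nonempty open subset of $Z$ contains simple points with infinitely many different values of $\mu_T$.
\end{lemma}

\begin{proof}
Shrink the open set so that $\mu_T$ has constant rank on it. If this rank is less than $n$, then $\mu_T$ is constant along some arc. By (R2), $v$ is also constant along that arc, which contradicts (R3). So the rank is $n$ and the image is open. By (R3), every point of the set at which $\mu_T$ has a rational coordinate is simple.
\end{proof}

\begin{proposition}\label{prop:real}
Suppose that Assumption \ref{assump:1} holds, $n\ge3$, and $c$ is regular. Let $F\subset Z$ be a finite set of simple points with distinct values of $\mu_T$. If $F$ meets every component of nonzero degree, then there is a terminal cost $g$ with $\|g\|_\infty<R$ and
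\[
E_T(g)=\{\bmu:(\bmu,v)\in F\text{ for some }v\}.
\]
\end{proposition}

We need a function of the form $v-g(\mu_T)$ whose zero set on $\hat Z$ is $F$. We first find an arbitrary function with this zero set. We then replace it by a function of $(\mu_T,v)$, and finally by one of the required form.

\begin{lemma}\label{lem:hopf}
Let $F\subset Z$ be finite and meet every component of nonzero degree. There are $R_0\in(0,R)$ and a continuous map $h:\hat Z\to\R^n$ with zero set $F$ such that $h=v$ where $|v|\ge R_0$.
\end{lemma}

\begin{proof}
Let $\psi$ be a diffeomorphism of $(-R,R)^n$ that is the identity outside a compact set and sends $v^*$ to $0$. Then $h_0=\psi\circ v$ has finitely many zeros. In each component $D$ that contains a zero of $h_0$ or a point of $F$, choose an embedded closed ball $B$ with all these points in its interior. The map $h_0:\partial B\to\R^n\setminus\{0\}$ has degree $\deg D$.

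If $F\cap D=\emptyset$, this degree is zero. By Hopf's theorem \cite[Chapter 5]{Hirsch}, $h_0|_{\partial B}$ extends over $B$ without zeros. If $F\cap D\ne\emptyset$, extend it by coning from one point of $F\cap D$, so that it vanishes only there. Then multiply by a continuous nonnegative function that equals one on $\partial B$ and vanishes exactly on $F\cap D$.

Keep $h_0$ outside these balls. The resulting map equals $v$ outside a compact subset of $Z$, and we extend it by $v$ to $\hat Z$.
\end{proof}

\begin{lemma}\label{lem:desc}
Under the hypotheses of Proposition \ref{prop:real}, put $Y=q(\hat Z)$. There are $R_1\in(0,R)$ and a continuous map $\bar h:Y\to\R^n$ with zero set $q(F)$ such that $\bar h(b,v)=v$ where $|v|\ge R_1$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:desc}.
\end{proof}

The last step is purely topological, and it is where we need $n\ge3$.

\begin{lemma}\label{lem:graph}
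Let $n\ge3$ and $0<R_1<R$. Let $Y\subset\Delta\times[-R,R]^n$ be compact, and let $y_j=(b_j,v_j)$, $1\le j\le k$, be points of $Y$ with distinct $b_j\in\Delta^\circ$. Suppose that:
\begin{enumerate}[(i)]
\item for each $b$, every coordinate projection of $\{v:(b,v)\in Y\}$ has empty interior in $\R$;
\item near each $y_j$, the set $Y$ is the graph of a continuous map $s_j$ defined on a neighborhood of $b_j$;
\item some continuous $h:Y\to\R^n$ has zero set $\{y_1,\dots,y_k\}$ and equals $v$ where $|v|\ge R_1$.
\end{enumerate}
Then there is a continuous $g:\Delta\to(-R,R)^n$ whose graph meets $Y$ exactly in $y_1,\dots,y_k$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:graph}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
Apply Lemma \ref{lem:graph} to $Y=q(\hat Z)$ and the points of $q(F)$. Condition (i) follows from (R2). Condition (ii) holds because the points of $F$ are simple and $\hat Z$ is compact. Condition (iii) is Lemma \ref{lem:desc}.

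For the resulting $g$, a flow $\bmu$ belongs to $E_T(g)$ exactly when $z=(\bmu,g(\mu_T))$ belongs to $Z$. In that case $q(z)$ lies on both $Y$ and the graph of $g$. Hence $q(z)\in q(F)$, and $z\in F$ by simplicity. Conversely, every point of $F$ satisfies $v=g(\mu_T)$ and so gives an MFE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:main}]
Take the set $\mathcal C_{\rm reg}$ of Definition \ref{def:reg}, which is a dense $G_\delta$ by Proposition \ref{prop:gen}.

Assume (a), and fix $T$ and $\varepsilon$. By Lemma \ref{lem:index}, $\iota(S)$ meets each of the finitely many components of nonzero degree. Choose a finite set $S_0\subset S$ such that $\iota(S_0)$ still meets all of them and $S_0|_T$ is $\varepsilon/2$-dense in $S|_T$. By Lemma \ref{lem:simple}, we can move the points of $\iota(S_0)$ by less than $\varepsilon/2$, within their components, to simple points with distinct values of $\mu_T$. Proposition \ref{prop:real} gives (b).

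Taking $\varepsilon=1/T$ in (b) gives (c), and (c) implies (d).

Finally, assume (d). If $S$ missed a piece of nonzero index, that piece would have a neighborhood with closure disjoint from $S$. By Lemma \ref{lem:pert}, this neighborhood would meet $E_{T_k}(g_k)$ for all large $k$. This contradicts (d), so (a) holds.
\end{proof}

\begin{remark}\label{rem:small}
For two or three states we obtain only a weaker statement. Theorem \ref{thrm:main} holds for every $n\ge1$ if terminal costs may depend continuously on the whole flow $(\mu_1,\dots,\mu_T)$. Indeed, take $h$ from Lemma \ref{lem:hopf} with $F=\iota(S_0)$. For small $\delta>0$, the map $g=v-\delta h$ sends $\hat Z$ into $(-R,R)^n$. By \eqref{eq:vflow} it is a continuous function of the flow, and Tietze's theorem extends it to $\Delta^T$ with the same bound. Its equilibria are exactly the flows in $S_0|_T$. The other implications are unchanged.
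\end{remark}

\section{Approximation of Non-stationary and Stationary Equilibria}\label{sect:4}

\subsection{Equilibria Approximated Under All Terminal Costs}

Call a nonempty closed set $C\subset E$ \emph{horizon-robust} if, for every bounded sequence $(g_T)_T$, there are $\bmu^T\in E_T(g_T)$ with $\dist(\bmu^T,C)\to0$. Taking $C$ to be a single point, the next result answers the second part of Q).

\begin{corollary}\label{cor:1}
Suppose that Assumption \ref{assump:1} holds, $n\ge3$, and $c$ is regular. For a nonempty closed set $C\subset E$, the following are equivalent:
\begin{enumerate}[(a)]
\item $C$ is horizon-robust.
\item Every neighborhood of $C$ contains a piece of nonzero index.
\item For every neighborhood $U$ of $C$, all continuous maps $\M\to\M$ that are uniformly close enough to $\bH$ have a fixed point in $U$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{lem:pert} gives (b)$\Rightarrow$(c)$\Rightarrow$(a). Suppose that an open neighborhood $U$ of $C$ contains no piece of nonzero index. Then $S=E\setminus U$ carries the index and is at positive distance from $C$. By Theorem \ref{thrm:main}, $E_T(g_T)\to S$ for some bounded sequence, so (a) fails.
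\end{proof}

This bears on learning with an estimated model. By \eqref{eq:span}, uniformly small errors in the cost and the kernel change $\bH$ by a uniformly small amount, even if the errors vary with time. Hence, under the hypotheses of Corollary \ref{cor:1}, an MFE that survives all truncations of the true game also survives all small continuous model errors.

\begin{remark}
For all continuous $c$ and $p$, some connected component of $E$ is horizon-robust. This is the classical argument for essential components \cite{Kin,ON}. The compact metric space $E$ has countably many pieces. Start from $E$, split by each piece in turn, and always keep a part of nonzero index. These nested parts shrink to a connected component, and Lemma \ref{lem:pert} applies. In particular, if $E$ is totally disconnected, some infinite-horizon MFE is a limit of MFE in $E_T(0)$ along the full sequence of horizons.
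\end{remark}

\begin{corollary}\label{cor:2}
Under the hypotheses of Corollary \ref{cor:1}, some bounded sequence satisfies $E_T(g_T)\to E$. Every bounded sequence does so if, and only if, each nonempty relatively open subset of $E$ contains a piece of nonzero index.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thrm:main} with $S=E$. The condition in the second claim says that no proper closed subset of $E$ carries the index. By Lemma \ref{lem:pert} and Theorem \ref{thrm:main}, the sets that carry the index are exactly the possible subsequential Hausdorff limits. The claim follows because the nonempty compact subsets of $\M$ form a compact space.
\end{proof}

\subsection{Finite-Horizon Uniqueness and Stationary Equilibria}

The quantitative results of \cite{ABS} concern games with a unique MFE at every finite horizon. The next result says when terminal costs can produce this situation.

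\begin{corollary}\label{cor:3}
Under the hypotheses of Corollary \ref{cor:1}, there is a bounded sequence with $E_T(g_T)$ a singleton for every $T$ if, and only if, some connected component of $E$ carries the index. In that case, for each $\bmu$ in this component, the sequence can be chosen so that the unique MFE $\bmu^T$ satisfies
\[
\max_{t\le T}|\mu_t^T-\mu_t|\to0.
\]
\end{corollary}

\begin{proof}
A piece that meets a component contains it. So a component carries the index exactly when any one of its points does. Theorem \ref{thrm:main}(b) with $S=\{\bmu\}$ gives sufficiency and the last claim. Conversely, if the finite-horizon MFE are unique, pass to a convergent subsequence. Its limit carries the index by (d)$\Rightarrow$(a).
\end{proof}

Thus, if $E$ is connected, each of its points is the limit of unique finite-horizon MFE. If $E$ is connected and has more than one point, none of its points is horizon-robust.

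\begin{corollary}\label{cor:4}
Under the hypotheses of Corollary \ref{cor:1}, let $\Sigma\subset\Delta$ be a nonempty set of stationary MFE. There is a bounded sequence $(g_T)_T$ with
\begin{equation}\label{eq:turn}
\lim_{t\to\infty}\ \limsup_{T\to\infty}\ \sup_{\bmu\in E_T(g_T)}\ \max_{t\le s\le T}\dist(\mu_s,\Sigma)=0
\end{equation}
if, and only if, some closed set $S$ that carries the index satisfies $\sup_{\bmu\in S}\dist(\mu_t,\Sigma)\to0$ as $t\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thrm:main}(b) with $\varepsilon=1/T$. For necessity, let $S$ be a subsequential Hausdorff limit of $E_T(g_T)$. It carries the index, and \eqref{eq:turn} gives the required convergence.
\end{proof}

\subsection{An Example}

Regularity does not force $E$ to be finite. Let $n\ge3$, $A=X$, $0<\theta<1/(n+1)$, and
\[
p(y|x,a,\mu)=\theta+(1-(n+1)\theta)1_{\{y=a\}}+\theta\bigl(1_{\{y=x\}}-\mu(y)\bigr),\qquad c(x,a,\mu)=f(\mu)(x).
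\]
This kernel satisfies Assumption \ref{assump:1}(b), and the policy $\pi_{V,\mu}$ depends only on $V$. With $\gamma=\beta\theta$, we obtain
\[
H_1(V,\mu)=f(\mu)+\gamma V,\qquad H_2(V,\mu)=\varphi(V),
\]
where $\varphi$ is a diffeomorphism onto an open subset of $\Delta^\circ$. Take $\mu_0=\varphi(0)$.

Let $J$ be a radial diffeomorphism of $\R^n$ that equals $V/2$ near $0$ and $V/\gamma$ for large $V$. Choose it so that its only fixed points are $0$ and the Euclidean unit sphere. Define $f(\varphi(V))=V-\gamma J(V)$, and extend $f$ by zero. The equilibrium equations become $\mu_t=\varphi(V_t)$ and $V_{t+1}=J(V_t)$. Their bounded solutions are those with $V_1$ in the closed unit ball, so $E$ is homeomorphic to that ball.

This cost is regular. On $Z_T$ we have $\mu_t=\varphi(J^{t-T}(v))$, which gives (R2) and (R3). The matrix $\partial_{\bmu}G_T$ is block triangular, and its diagonal blocks have determinant $\det(\gamma DJ)$ or $1$, which gives (R1).

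By Theorem \ref{thrm:main}, every nonempty closed subset of the ball is a limit of finite-horizon equilibrium sets. The center is a nondegenerate solution of the stationary equation $V=J(V)$, yet it is not horizon-robust.

The continuum persists for nearby costs. Near $(0,\mu_0)$, the equilibrium equations define a map $(V_t,\mu_t)\mapsto(V_{t+1},\mu_{t+1})$ whose derivative at that point has eigenvalues $1/2$ and $0$. For all nearby costs, this map has an attracting fixed point whose basin contains a neighborhood of $(0,\mu_0)$. Every $V_1$ near $0$ then generates an MFE.

\section{Conclusion}

We have determined all limit sets of finite-horizon MFE under bounded, horizon-dependent terminal costs. The result holds for entropy-regularized games with at least four states, under Assumption \ref{assump:1}, and for generic smooth costs. The limit sets are exactly the closed sets that carry the fixed-point index. In this class, robustness to the horizon is therefore equivalent to robustness to all small perturbations of the equilibrium operator. We have not treated unregularized games or terminal costs with a common Lipschitz bound. For two or three states, we have only the flow-dependent version in Remark \ref{rem:small}.

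\appendix

\section{Proof of Proposition \ref{prop:gen}}\label{app:a}

The perturbation must be the same at all times, so flows that revisit a measure need care. Fix $c$ and $T$. Let $\mathcal F$ be the space of pairs $f=(f_1,f_2)$ of polynomial maps $\R^n\to\R^n$ of degree at most $(n+2)T$. Such maps take arbitrary values at any $(n+2)T$ distinct points. Put
\[
c^f(x,a,\mu)=c(x,a,\mu)+f_1(\mu)(x)+\beta\sum_yf_2(\mu)(y)p(y|x,a,\mu).
\]
The updates for $c^f$ are $f_1(\mu)+H_1(V+f_2(\mu),\mu)$ and $H_2(V+f_2(\mu),\mu)$. Here and below, $H_1$, $H_2$, $W$ and $\mathcal D$ refer to the unperturbed cost.

By a \emph{solution} we mean a point of $Z_T$ for the cost $c^f$. A solution satisfies $(\mu_{t-1},\mu_t)\in\mathcal D$ and
\begin{align}
V_t&=W(\mu_{t-1},\mu_t)-f_2(\mu_{t-1}),&&1\le t\le T,\label{eq:V}\\
\ell_t(f):=f_2(\mu_{t-1})+f_1(\mu_t)&=W(\mu_{t-1},\mu_t)-H_1\bigl(W(\mu_t,\mu_{t+1}),\mu_t\bigr),&&1\le t<T.\label{eq:euler}
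\end{align}

We use the following dimension count. Let $N$ be a manifold of dimension less than $d$. Let $L_\xi:\mathcal F\to\R^d$ be surjective linear maps and $r_\xi\in\R^d$, both smooth in $\xi\in N$. The pairs $(\xi,f)$ with $L_\xi f=r_\xi$ form a manifold of dimension less than $\dim\mathcal F$. Hence, for almost every $f$, no such $\xi$ exists. We apply this separately to each pattern of coincidences among the measures involved, and to each choice of rational coordinates. There are countably many cases.

\step{1}{Repeated measures}
Call $t$ a \emph{repeat} if $\mu_t=\mu_s$ for some $s<t$. We claim that
\begin{equation}\label{eq:onto}
f\mapsto(\ell_1(f),\dots,\ell_k(f))\text{ is onto if $\mu_0,\dots,\mu_k$ has at most one repeat.}
\end{equation}
If $\mu_1,\dots,\mu_k$ are distinct, $f_1$ alone suffices. Otherwise $\mu_s=\mu_t$ for exactly one pair $1\le s<t\le k$, and $\mu_{s-1}$ occurs only once. Set $f_2=0$ at all the other measures and use $f_1$ to prescribe $\ell_j$ for $j\ne s$. Then use $f_2(\mu_{s-1})$ to prescribe $\ell_s$. This proves \eqref{eq:onto}.

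Suppose that a solution has its second repeat at a time $k\le T-1$. The list $\mu_0,\dots,\mu_k$ has $(k-2)n$ free parameters, since $\mu_0$ is fixed. By \eqref{eq:onto}, the equations \eqref{eq:euler} for $t<k$ impose $(k-1)n$ independent conditions on $f$. So, for almost every $f$, each solution has at most one repeat among $\mu_0,\dots,\mu_{T-1}$.

\step{2}{Condition (R1)}
Flows with at most one such repeat form an open set $\Omega\subset(\Delta^\circ)^T$. Fix $\bmu\in\Omega$. The $t$-th entry of $\bH_T(\bmu,v)$ for the cost $c^f$ is $H_2(u_t,\mu_{t-1})$, where
\[
u_T=v+f_2(\mu_{T-1}),\qquad u_t=\ell_t(f)+H_1(u_{t+1},\mu_t).
\]
By \eqref{eq:onto} and this triangular structure, $(f,v)\mapsto(u_1,\dots,u_T)$ is a submersion. By Lemma \ref{lem:twist}, $G_T$ is then a submersion as a function of $(\bmu,v,f)\in\Omega\times\R^n\times\mathcal F$. The parametric transversality theorem \cite[Chapter 3]{Hirsch} and Step 1 give (R1) for almost every $f$.

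\step{3}{Conditions (R2) and (R3)}
For $T=1$ these follow from \eqref{eq:V}, so let $T\ge2$. Consider at most $n+2$ solutions with the same final measure $b$. Suppose that they visit $m$ distinct measures at times $1,\dots,T-1$. Together with $b$, this gives $mn+n$ parameters.

For each of the $m$ measures, keep one equation \eqref{eq:euler} in which it is the argument of $f_1$. Whatever $f_2$ is, the left sides of these $mn$ scalar equations can be prescribed through $f_1$. Therefore a configuration is excluded for almost every $f$ if it also imposes more than $n$ independent linear conditions on $f_2$. If one coordinate of $b$ is fixed, $n$ conditions suffice.

Suppose that (R2) fails. Then $n+1$ solutions end at $b$ with distinct vectors $v$, each having a rational coordinate. By \eqref{eq:V} with $t=T$, their measures $\mu_{T-1}$ are distinct. The rational coordinates thus impose $n+1$ independent conditions on $f_2$, which is excluded.

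Next, consider two different solutions with the same $(b,v)$. Let $s$ be the last time at which $\mu_s\ne\mu'_s$. The backward recursion gives them the same $V_{s+1}$, so \eqref{eq:V} yields
\begin{equation}\label{eq:merge}
f_2(\mu_s)-f_2(\mu'_s)=W(\mu_s,\mu_{s+1})-W(\mu'_s,\mu_{s+1}).
\end{equation}
These are $n$ independent conditions, so a rational coordinate of $b$ is excluded. A rational coordinate of $v$ adds one condition on $f_2(\mu_{T-1})$. It is independent of \eqref{eq:merge}, as one sees by adding constants to $f_2$. This case is therefore excluded too.

Finally, suppose that more than $2^{T-1}$ solutions share $(b,v)$. Then three of them agree after some time $s$ and are pairwise different at time $s$. Equation \eqref{eq:merge} for two of the pairs gives $2n$ independent conditions, which is excluded.

\step{4}{Conclusion}
A failure of (R1), (R2) or (R3) is witnessed by finitely many points of $Z_T$. Fix $T$, the type of failure, and the rational coordinates involved. Fix also an upper bound on $|v|$ and a positive lower bound on the distances that must be nonzero. By compactness, the costs that have such a witness form a closed subset of $\mathcal C$.

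Thus $\mathcal C\setminus\mathcal C_{\rm reg}$ is a countable union of closed sets. By Steps 1--3, for every $c$, each of these sets contains $c^f$ only for a null set of $f$. Each is therefore nowhere dense, and shy in the sense of \cite{HSY}. Baire's theorem gives density, and countable unions of shy sets are shy. \qed

\section{Proofs of Subsection \ref{sect:3.3}}

\subsection{Proof of Lemma \ref{lem:desc}}\label{app:desc}

We restrict $q$ to the compact set $\hat Z$. Any neighborhood of a fiber of $q$ then contains all nearby fibers. Take $h$ and $R_0$ from Lemma \ref{lem:hopf}, and define
\[
K=\{y\in Y\setminus q(F):\ 0\in\operatorname{conv}h(q^{-1}(y))\}.
\]
If $y\notin K\cup q(F)$, some unit vector has positive inner product with $h$ on the fiber of $y$, and hence on all nearby fibers. So $K$ is closed in $Y\setminus q(F)$. Fibers near $q(F)$ are singletons, because the points of $F$ are simple. Thus $K$ is compact. It lies in $\{|v|<R_0\}$, since $h=v$ elsewhere.

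By (R3), each $y\in K$ has a finite fiber. On a small neighborhood of that fiber, $h$ is therefore null-homotopic as a map into the connected set $\R^n\setminus\{0\}$. Take a fine cubical grid in $\R^{2n}$ with rational vertices, and consider the closed cubes $P$ that meet $K$. If the grid is fine enough, each $P$ lies in $\{|v|<R_0\}$ and misses $q(F)$, and $h$ is null-homotopic on $q^{-1}(P)$.

Every point of $\partial P$ has a rational coordinate. By (R3), $q$ is a homeomorphism from $q^{-1}(\partial P)$ onto $Y\cap\partial P$. So $h$ induces a null-homotopic map $Y\cap\partial P\to\R^n\setminus\{0\}$. By Borsuk's homotopy extension theorem, it extends to a map $h_P:Y\cap P\to\R^n\setminus\{0\}$. Replace $h$ by $h_P\circ q$ on each $q^{-1}(P)$. The new $h$ is continuous, and its set $K$ is empty.

Now fix $R_1\in(R_0,R)$. We construct a continuous $u:Y\setminus q(F)\to\R^n$ with $\langle u(q(z)),h(z)\rangle>0$ for all $z\notin F$. On $\{|v|>R_0\}$, the choice $u=v$ works. Every other point has a neighborhood inside $\{|v|<R_1\}$ on which a constant unit vector works. The condition is convex in $u$, so a partition of unity combines these choices. The resulting $u$ is bounded, has no zeros, and equals $v$ where $|v|\ge R_1$.

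For small $\delta>0$, the map $\bar h(y)=\min\{1,\dist(y,q(F))/\delta\}\,u(y)$, extended by zero on $q(F)$, has the required properties. \qed

\subsection{Proof of Lemma \ref{lem:graph}}\label{app:graph}

We construct $g$ over the skeleta of a triangulation of $\Delta$, in the manner of classical obstruction theory \cite[Section 4.3]{Hatcher}. The map $h$ is used to make the obstructions vanish.

\step{1}{Extending $h$}
Since $h(y_j)=0$, we have $|v_j|<R_1$. Choose disjoint compact neighborhoods $O_j\times N_j$ of the points $y_j$, inside $\{|v|<R_1\}$, in which $Y$ is the graph of $s_j:O_j\to N_j$. Set $h(b,v)=h(b,s_j(b))$ on $O_j\times N_j$, and $h(b,v)=v$ whenever $|v|\ge R_1$. Extend $h$ continuously to $\Delta\times\R^n$ by Tietze's theorem.

By compactness, there is $\varepsilon>0$ such that $O_j$ contains the $\varepsilon$-ball about $b_j$ and the following hold:
\begin{itemize}
\item[(A)] Every zero of $h$ within distance $\varepsilon$ of $Y$ lies in some $\{b_j\}\times N_j$.
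\item[(B)] Every point of $Y$ within distance $\varepsilon$ of $\{b_j\}\times N_j$ lies on the graph of $s_j$.
\end{itemize}

\step{2}{Admissible values over each simplex}
Fix $b\in\Delta$. By (i), for each coordinate $i$ there is a finite set $\Lambda_i\subset(-R,R)$ that avoids the $i$-th coordinates of $\{v:(b,v)\in Y\}$. We can choose it with minimum below $-R_1$, maximum above $R_1$, and gaps smaller than $\varepsilon$. Since $Y$ is compact, the same sets work on a neighborhood of $b$. Choose a finite cover of $\Delta$ by such open sets $\Omega^l$, with associated sets $\Lambda_i^l$.

Triangulate $\Delta$ so that the points $b_j$ are interior to distinct $n$-simplices $\sigma_j$. Let $\st\sigma$ be the union of the closed simplices that contain $\sigma$. We take the triangulation so fine that every $\st\sigma$ has diameter less than $\varepsilon$ and lies in some $\Omega^l$. Put
\[
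\Lambda_i(\sigma)=\bigcup_{l:\ \st\sigma\subset\Omega^l}\Lambda_i^l,\qquad
P_\sigma=\prod_{i=1}^n[\min\Lambda_i(\sigma),\max\Lambda_i(\sigma)].
\]
The coordinate hyperplanes at the levels $\Lambda_i(\sigma)$ cut $P_\sigma$ into open cells with sides shorter than $\varepsilon$. Over $\st\sigma$, the set $Y$ avoids these hyperplanes. Call a cell $B$ \emph{occupied} if $Y$ meets $\st\sigma\times B$. Let $\Gamma_\sigma$ be $P_\sigma$ with its occupied cells removed. We record four facts.
\begin{itemize}
\item[(P1)] The set $\sigma\times\Gamma_\sigma$ misses $Y$.
\item[(P2)] If $\tau$ is a face of $\sigma$, then $P_\tau\subset P_\sigma$ and $\Gamma_\tau\subset\Gamma_\sigma$. Indeed, $\st\sigma\subset\st\tau$, so $\Lambda_i(\tau)\subset\Lambda_i(\sigma)$. An occupied cell of $\sigma$ that meets $P_\tau$ therefore lies in an occupied cell of $\tau$.
\item[(P3)] The set $\Gamma_\sigma$ is $(n-2)$-connected. Homotopy classes of maps $S^{n-1}\to\Gamma_\sigma$ correspond bijectively to lists of integer winding numbers about the centers of the occupied cells. Indeed, $\Gamma_\sigma$ is a deformation retract of $\R^n$ minus these centers, so it is homotopy equivalent to a wedge of $(n-1)$-spheres. Since $n\ge3$, the Hurewicz theorem \cite[Theorem 4.32]{Hatcher} applies.
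\item[(P4)] The connected set $s_j(\sigma_j)$ lies in one cell $B_j$ of $\sigma_j$. If $B$ is an occupied cell of $\sigma$, then $h$ has no zero on $\sigma\times B$ unless $(\sigma,B)=(\sigma_j,B_j)$ for some $j$. Indeed, such a zero is within $\varepsilon$ of a point of $Y\cap(\st\sigma\times B)$. By (A), $\sigma=\sigma_j$ for some $j$. Since $\st\sigma_j=\sigma_j$, (B) then gives $B=B_j$.
\end{itemize}

\step{3}{The $(n-1)$-skeleton}
Put $U_\sigma=\R^n\setminus\Gamma_\sigma$. It is the disjoint union of the occupied cells and the exterior of $P_\sigma$. By induction on $m=\dim\sigma\le n-1$, we construct $g:\sigma\to\Gamma_\sigma$ and a homotopy
\[
L_\sigma:\sigma\times U_\sigma\times[0,1]\to\R^n\setminus\{0\}
\]
from $h(b,v)$ to $v-g(b)$. We require that $L_\sigma=L_\tau$ on $\tau\times U_\sigma\times[0,1]$ for each face $\tau$, and that
\begin{equation}\label{eq:outer}
L_\sigma(b,v,\lambda)=v-\lambda g(b)\qquad\text{for }v\notin P_\sigma.
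\end{equation}
Formula \eqref{eq:outer} starts at $h$, because $P_\sigma\supset[-R_1,R_1]^n$. It has no zeros, because $P_\sigma$ is convex and contains $0$ and $g(b)$. It agrees with the faces by (P2).

Suppose that the construction is complete on $\partial\sigma$. By (P2) and (P3), $g$ extends to a map $\sigma\to\Gamma_\sigma$. Let $B$ be an occupied cell with center $w$. The homotopy is now prescribed on $\partial(\sigma\times[0,1])\times B$, and by (P4) it has no zeros there. The set $\partial(\sigma\times[0,1])$ is an $m$-sphere, and $B$ is contractible. So the homotopy extends without zeros exactly when its restriction to $v=w$ is null-homotopic in $\R^n\setminus\{0\}$.

For $m\le n-2$ this is automatic. For $m=n-1$ the obstruction is a degree $d_B\in\mathbb Z$. We may change $g$ in the interior of $\sigma$ by any class in $\pi_{n-1}(\Gamma_\sigma)$. This changes $d_B$, up to sign, by the winding number of that class about $w$. By (P3), one such change makes all the numbers $d_B$ vanish at once. This completes the induction.

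\step{4}{The $n$-simplices}
Let $\dim\sigma=n$, and let $B$ be an occupied cell with center $w$. The homotopies $L_\tau$ show that $w-g$ and $h(\cdot,w)$ are homotopic as maps $\partial\sigma\to\R^n\setminus\{0\}$. By (P4), the winding number of $g|_{\partial\sigma}$ about $w$ is therefore zero unless $(\sigma,B)=(\sigma_j,B_j)$ for some $j$.

If $\sigma$ is not one of the $\sigma_j$, then (P3) lets us extend $g$ to a map $\sigma\to\Gamma_\sigma$. By (P1), its graph misses $Y$.

If $\sigma=\sigma_j$, then (P3) shows that $g|_{\partial\sigma}$ is homotopic in $\Gamma_\sigma$ to a map into $\partial B_j$. Let $\sigma'$ be the copy of $\sigma$ scaled by $1/2$ about $b_j$. Use this homotopy to define $g$ between $\partial\sigma$ and $\partial\sigma'$. Write points of $\sigma'$ as $b=b_j+\lambda(b'-b_j)$, with $b'\in\partial\sigma'$ and $\lambda\in[0,1]$, and set
\[
g(b)=(1-\lambda)s_j(b)+\lambda g(b').
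\]
This is continuous and takes values in $\overline B_j$. By (B), the part of $Y$ in $\sigma\times\overline B_j$ is the graph of $s_j$. The difference $g(b)-s_j(b)=\lambda(g(b')-s_j(b))$ vanishes only when $\lambda=0$, because $g(b')\in\partial B_j$ and $s_j(b)\in B_j$. So $y_j$ is the only intersection over $\sigma_j$.

All values of $g$ lie in boxes $P_\sigma\subset(-R,R)^n$, which completes the proof. \qed

\end{document}
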